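# Reconstructing Training Inputs from Approximate Curvature in Neural Tangent Kernel Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural tangent kernel federated learning (NTK-FL), clients upload sample-wise Jacobians. One such Jacobian exposes its input. For scalar outputs, however, the server needs only the gradient and the aggregated Gauss–Newton matrix $\mathbf G$, so aggregation followed by compression or noise is a natural repair. We prove that this repair fails while the released matrix remains spectrally accurate.

Fix any $N$ unit inputs in $\mathbb R^d$, with data matrix $\mathbf X$. Consider a scalar two-layer network with $n$ i.i.d. neurons and an activation with $|\sigma'|\le1$. Suppose that the kernel of $\sigma'$ on these inputs has least eigenvalue at least $\lambda>0$, and that $n\gtrsim\|\mathbf X\|^2\log(Nd)/\lambda$. With high probability, a polynomial-time algorithm recovers every input up to sign, with error $O(\theta)$, from any matrix within $\pm\theta(\mathbf G+\lambda\mathbf I)$ of $\mathbf G$. The error $\theta$ may be adversarial and as large as a small absolute constant. The inputs need not be random, generic or smoothed.

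For Gaussian ReLU neurons and polynomially many uniform inputs, $O(N\log N)$ first-layer parameters suffice when $N\ge d$. In this noise model, recovering every input is impossible with $o(N)$ parameters. The reconstruction result extends to arbitrary nondegenerate upper layers, at a cost in $n$ proportional to the width of the second layer.

## 1. Introduction

Federated learning (FL) trains a model on data that stay with the clients. When those data are heterogeneous, methods that average local updates may need many rounds. Yue et al. (2022) proposed NTK-FL to reduce this cost. Clients send sample-wise Jacobians, and the server evolves the linearized network in closed form. They observed that such expressive messages may help an attacker, and they added projection, sparsification and shuffling as safeguards. They left a thorough privacy analysis open.

A single Jacobian of a fully connected layer contains multiples of the layer's input (Phong et al., 2018). The harder question is whether this leak comes from the message format or from the curvature information that makes the method fast. For scalar outputs, the NTK-FL update depends on the Jacobians only through the gradient and the sum
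$$\mathbf G=\sum_{i=1}^N\nabla f(\mathbf x_i)\nabla f(\mathbf x_i)^\top .$$
This sum can be securely aggregated (Bonawitz et al., 2017), and an approximation to it is enough for fast optimization. It may mix far more examples than the layer has inputs or neurons.

We show that an accurate approximation of $\mathbf G$ still gives away the inputs. Our results are as follows.

- **Reconstruction at constant noise.** We identify a spectral property of the first-layer Jacobian, called rigidity. Under this property, relative error $\theta$ in the curvature yields error $O(\theta)$ in every input, up to sign, in polynomial time. The constant is absolute (Theorem 1).
- **Worst-case inputs.** The randomness of the neurons alone gives rigidity for every dataset on which the kernel of $\sigma'$ is positive definite. The required width matches, up to constants and the logarithm, a standard sufficient condition for a well-conditioned tangent kernel (Theorem 2).
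- **Speed and leakage.** Under rigidity and small damping, a preconditioner that contracts the linearized problem by a small factor $\theta$ per step reveals the inputs to accuracy $O(\theta)$ (Corollary 1).
- **A threshold.** For uniform inputs and a two-layer ReLU network, we determine up to a logarithm how many parameters reconstruction at constant noise requires. It is the number needed for a nonsingular tangent kernel (Theorem 3).

## 2. Related Work

**Curvature in Federated Learning.** NTK-FL builds on the linearization of wide networks (Jacot et al., 2018). Newton-type FL methods also communicate compressed curvature (Safaryan et al., 2022). Our results depend on the accuracy of the released matrix and not on how it was produced. Oymak & Soltanolkotabi (2020) bound the least eigenvalue of the tangent kernel by applying a matrix Chernoff inequality across neurons. We apply their idea to a different operator, which governs reconstruction.

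**Data Reconstruction.** Zhu et al. (2019) inverted gradients by optimization. Wang et al. (2023) gave a tensor method with guarantees for linearly independent inputs. SPEAR (Dimitrov et al., 2024) recovers batches no larger than the input dimension or the layer width. Loo et al. (2024), Iurada et al. (2025) and Tansley et al. (2026) analyze reconstruction from trained parameters in kernel and random-feature settings. A gradient of an $n\times d$ layer has only $nd$ entries, enough to describe about $n$ inputs. From approximate curvature we recover as many as $nd/\log(nd)$, up to a constant.

**Tensor Decomposition.** The first-layer block of $\mathbf G$ is a fourth-order tensor whose range is spanned by rank-one matrices. Algebraic methods find such matrices when they are generic and the input is exact (De Lathauwer, 2006; Johnston et al., 2023; Dastidar et al., 2025). Our lifting step is a dual form of the lowest-degree construction of Telen & Vannieuwenhoven (2022). Bhaskara et al. (2014) treat smoothed components under inverse-polynomial noise.

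The closest algorithms are those of Ma et al. (2016), Schramm & Steurer (2017) and Hopkins et al. (2019), which tolerate error in spectral norm. We take Gaussian rounding from the first two, and the sequence of whitening, lifting and rounding from the third. Their polynomial-time guarantees rely on orthogonal or random components, or on condition numbers that they bound for random or smoothed components. Here the inputs are fixed arbitrarily, and the two factors of each component are dependent. We also allow relative error, and we round at several scales to obtain a linear error bound without a separation assumption.

## 3. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Throughout, $d\ge2$. The distance between unit vectors *up to sign* is $\min(\|\mathbf x-\mathbf z\|,\|\mathbf x+\mathbf z\|)$. Running times count real arithmetic operations, symmetric eigendecompositions and Gaussian samples.

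### 3.1 Federated Learning Model

The clients in one round jointly hold unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, the rows of $\mathbf X$. Their division among clients is irrelevant. The server is curious but follows the protocol.

An *$\varepsilon$-reconstruction* is a list of at most $N$ unit vectors with two properties. Every input is within $\varepsilon$ of a listed vector, and every listed vector is within $\varepsilon$ of an input, both up to sign. The sign cannot be recovered in general: for a two-layer tanh network without biases, negating an input leaves $\mathbf G$ unchanged.

### 3.2 Linearized Neural Network Model

Consider a network with $d_2$ outputs and a fully connected first layer of width $n$. Its Jacobian with respect to the first-layer weights has $m=Nd_2$ rows, one for each input and output. Let $\mathbf z_j$ be the input belonging to row $j$. The chain rule gives
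$$\mathbf J=[\mathbf J_1,\dots,\mathbf J_d],\qquad \mathbf J_a=\operatorname{diag}(z_{1a},\dots,z_{ma})\,\mathbf A, \tag{1}$$
where $\mathbf A\in\mathbb R^{m\times n}$ contains the derivatives with respect to the preactivations. Set $\mathbf H=\mathbf J\mathbf J^\top$ and $\mathbf G=\mathbf J^\top\mathbf J$.

Yue et al. (2022) analyze the case $d_2=1$ with only the first layer trained. With residual $\mathbf r$ and learning rate $\eta$, their weight evolution satisfies
$$\mathbf w^{(t+1)}-\mathbf w^{(t)}=\tfrac\eta N\,\mathbf J^\top e^{-\eta t\mathbf H/N}\mathbf r=\tfrac\eta N\,e^{-\eta t\mathbf G/N}\mathbf J^\top\mathbf r .$$
It is therefore determined by $\mathbf G$ and the gradient.

**Definition 1 (Accurate release).** A symmetric matrix $\widehat{\mathbf G}$ is *$(\theta,\nu)$-accurate* if
$$-\theta(\mathbf G+\nu\mathbf I)\preceq\widehat{\mathbf G}-\mathbf G\preceq\theta(\mathbf G+\nu\mathbf I). \tag{2}$$

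Condition (2) passes to principal submatrices. A release that also covers biases or other layers can thus be restricted to the first-layer weights.

## 4. Proposed Reconstruction Attack

### 4.1 The Attack

For any matrix $\mathbf F=[\mathbf F_1,\dots,\mathbf F_d]$ with $m\times n$ blocks, define a linear map on $\mathbf B\in\mathbb R^{m\times d}$ by
$$\Phi_{\mathbf F}(\mathbf B)=\big(\mathbf F_a^\top\mathbf B_{:b}-\mathbf F_b^\top\mathbf B_{:a}\big)_{a<b}.$$
Let $\mathcal T$ be the $m$-dimensional space of matrices whose $j$th row is a multiple of $\mathbf z_j^\top$ for each $j$. By (1), $\Phi_{\mathbf J}$ vanishes on $\mathcal T$.

We write an operator on $\mathbb R^{m\times d}$ as a $d\times d$ array of $m\times m$ blocks. The orthogonal projector onto $\mathcal T$ has blocks
$$\boldsymbol\Pi_{ab}=\operatorname{diag}(z_{1a}z_{1b},\dots,z_{ma}z_{mb}). \tag{3}$$
These blocks commute, and their joint eigenvalues are the inputs' outer products. The attack estimates them in an unknown orthonormal basis. It receives $\widehat{\mathbf G}$, $\theta$ and the dimensions $m,n,d$. It does not need weights, labels or gradients.

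**First**, factor the part of $\widehat{\mathbf G}$ belonging to its $m$ largest eigenvalues as $\widehat{\mathbf J}^\top\widehat{\mathbf J}$, where $\widehat{\mathbf J}$ has $m$ rows.

**Second**, let $\widehat{\boldsymbol\Pi}$ project onto the $m$ lowest eigenvectors of $\Phi_{\widehat{\mathbf J}}^\top\Phi_{\widehat{\mathbf J}}$. Find an operator $\mathbf Y$ satisfying the convex constraints
$$\mathbf Y_{ab}=\mathbf Y_{ab}^\top=\mathbf Y_{ba},\qquad\|\mathbf Y-\widehat{\boldsymbol\Pi}\|\le15\theta,\qquad\sum_{a,b}\mathbf Y_{ab}^2\preceq4\mathbf I. \tag{4}$$

**Third**, draw a standard Gaussian $d\times d$ matrix $\boldsymbol\Gamma$, and take a top unit eigenvector $\boldsymbol\psi$ of $\mathbf Y(\boldsymbol\Gamma)=\sum_{a,b}\Gamma_{ab}\mathbf Y_{ab}$. A top unit eigenvector $\mathbf u$ of $(\boldsymbol\psi^\top\mathbf Y_{ab}\boldsymbol\psi)_{a,b}$ is called an *anchor*. Repeat polynomially many times.

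**Fourth**, for each anchor, estimate the joint eigenvalues of $\widehat{\mathbf M}_a=\sum_bu_b\mathbf Y_{ab}$, $a=1,\dots,d$, using Lemma 4. Normalize the estimates of length at least $1/4$, and merge near duplicates.

### 4.2 Releases Covered by the Model

**Shuffling and Aggregation.** Neither operation changes $\mathbf G$.

**Noise and Sketching.** Any symmetric additive error of norm at most $\theta\nu$ satisfies (2). So does a sketch $\mathbf J^\top\boldsymbol\Omega^\top\boldsymbol\Omega\mathbf J$ with $\|\boldsymbol\Omega^\top\boldsymbol\Omega-\mathbf I\|\le\theta$.

**Jacobian Compression.** If $e=\|\mathbf J'-\mathbf J\|$, then for every $\mathbf w$,
$$\big|\|\mathbf J'\mathbf w\|^2-\|\mathbf J\mathbf w\|^2\big|\le\Big(\frac e{\sqrt\nu}+\frac{e^2}\nu\Big)\mathbf w^\top(\mathbf G+\nu\mathbf I)\mathbf w. \tag{5}$$
Hence $\mathbf J'^\top\mathbf J'$ satisfies (2) when $e\le\theta\sqrt\nu/2$ and $\theta\le1$.

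## 5. Analysis of Algorithm

We begin with a deterministic condition. Distances between matrices are measured in the Frobenius norm.

**Definition 2 (Rigidity).** For $\nu>0$, a matrix of the form (1) is *$\nu$-rigid* if $\mathbf J\mathbf J^\top\succeq\nu\mathbf I$ and
$$\|\Phi_{\mathbf J}(\mathbf B)\|^2\ge\nu\operatorname{dist}(\mathbf B,\mathcal T)^2\quad\text{for all }\mathbf B .$$

**Theorem 1.** *There are absolute constants $\theta_0,C>0$ with the following property. Let $\mathbf J$ be $\nu$-rigid, and let $\widehat{\mathbf G}$ be $(\theta,\nu)$-accurate with $0<\theta\le\theta_0$. With probability at least $1-\delta$ over its own randomness, the attack returns a $C\theta$-reconstruction. Its running time is polynomial in $m,n,d,\log(1/\theta)$ and $\log(1/\delta)$, with an absolute exponent.*

Appendix A contains the proof. The error does not depend on the dimensions, on $\nu$, or on the largest eigenvalue of $\mathbf G$.

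We next establish rigidity for networks of the form
$$\mathbf f(\mathbf x)=F(\mathbf h(\mathbf x)),\qquad\mathbf h(\mathbf x)=\frac1{\sqrt n}\sum_{r=1}^n\mathbf c_r\,\sigma(\mathbf v_r^\top\mathbf x+\beta_r)\in\mathbb R^q .$$
Here $F$ represents all upper layers. A two-layer network has $F$ equal to the identity and $q=d_2$.

**Assumption 1 (Neurons).** The inputs are fixed. The pairs $(\mathbf v_r,\beta_r)$ are i.i.d. from any distribution. Independently, the $\mathbf c_r$ are i.i.d. uniform on $\{-1,1\}^q$. We have $|\sigma'|\le1$, with a fixed convention at kinks.

**Assumption 2 (Gate kernel).** The matrix with entries
$$K_{il}=\mathbb E\big[\sigma'(\mathbf v^\top\mathbf x_i+\beta)\,\sigma'(\mathbf v^\top\mathbf x_l+\beta)\big]$$
satisfies $\mathbf K\succeq\lambda\mathbf I$ for some $\lambda>0$.

By the Schur product theorem, Assumption 2 implies $\mathbf K\circ\mathbf X\mathbf X^\top\succeq\lambda\mathbf I$. It is thus a stronger form of the kernel assumption of Yue et al. (2022). For ReLU with standard Gaussian weights and no biases, it holds for some $\lambda>0$ whenever no two inputs are parallel (Oymak & Soltanolkotabi, 2020).

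We call $F$ *$\gamma$-nondegenerate*, for $\gamma>0$, if its Jacobians $\boldsymbol\Delta_i\in\mathbb R^{d_2\times q}$ at the points $\mathbf h(\mathbf x_i)$ satisfy $\boldsymbol\Delta_i\boldsymbol\Delta_i^\top\succeq\gamma\mathbf I$. The identity is $1$-nondegenerate.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that*
$$n\ge\frac{16\,q\,\|\mathbf X\|^2}\lambda\,\ln\frac{Nqd}\delta. \tag{6}$$
*With probability at least $1-\delta$ over the neurons, $\mathbf J$ is $(\gamma\lambda/2)$-rigid simultaneously for all $\gamma$-nondegenerate $F$. On this event, Theorem 1 yields a $C\theta$-reconstruction from every $(\theta,\gamma\lambda/2)$-accurate release with $0<\theta\le\theta_0$.*

Both $F$ and the error in the release may depend on the data and the neurons. Appendix B proves Theorem 2 and the following two consequences.

**Corollary 1 (Fast preconditioners leak).** *Let $\mathbf J$ be $\nu$-rigid, let $0<\mu\le\nu$, and let*
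$$Q(\mathbf w)=\tfrac12\|\mathbf J\mathbf w-\mathbf r\|^2+\tfrac\mu2\|\mathbf w\|^2 .$$
*Suppose that $\mathbf P\succ0$ and $0<\theta\le\theta_0/2$. Suppose also that, from every starting point, the step $\mathbf w\mapsto\mathbf w-\mathbf P^{-1}\nabla Q(\mathbf w)$ multiplies the distance to the minimizer by at most $\theta$ in the $(\mathbf G+\mu\mathbf I)$-norm. Then $\mathbf P$ and $\mu$ yield a $2C\theta$-reconstruction in randomized polynomial time.*

**Corollary 2 (Exact release).** *Under Assumptions 1 and 2, let $N\ge d$, and let every $d$ inputs be linearly independent. Suppose that (6) holds with $N/d$ in place of $\|\mathbf X\|^2$. With probability at least $1-\delta$, for every nondegenerate $F$, all inputs can be recovered exactly up to sign from $\mathbf G$ in polynomial time.*

**Remark 1 (Later rounds).** Let $\mathbf J$ be $\nu$-rigid, and let $\mathbf J'$ be the Jacobian on the same inputs at other weights. If $\|\mathbf J'-\mathbf J\|\le\sqrt\nu/3$, then $\mathbf J'$ is $(\nu/4)$-rigid. This follows from (7) below, since both maps $\Phi$ vanish on $\mathcal T$. The attack therefore applies for as long as training stays in this kernel regime.

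**Remark 2 (Sparsification and projection).** In a two-layer ReLU network, deleting Jacobian entries below a fixed magnitude replaces each input factor by its thresholded version $\mathbf x_i'$. If these are nonzero, Lemma 5 applies to their directions with $\lambda\min_i\|\mathbf x_i'\|^2$ in place of $\lambda$. At the corresponding width, the attack recovers those directions. If a secret projection precedes the network, our theorems concern the projected inputs. We do not claim to undo the projection.

The width in Theorem 2 cannot be substantially reduced.

**Theorem 3.** *Fix $\kappa\ge1$ and $0<\theta\le\theta_0$. Take a scalar two-layer ReLU network with standard Gaussian $\mathbf v_r$, random signs $c_r$ and no biases. Let the inputs be i.i.d. uniform on the sphere, independent of the weights, with $d\le N\le d^\kappa$. There are $C_\kappa,\nu_\kappa>0$ such that:*

1. *If $nd\ge C_\kappa N\ln N$, then with probability $1-o(1)$ as $d\to\infty$, Theorem 1 yields a $C\theta$-reconstruction from every $(\theta,\nu_\kappa)$-accurate release.*
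2. *For every $n$, there is a $(\theta,\nu_\kappa)$-accurate release from which any algorithm, even one given the weights and unlimited time, finds a $\frac12$-reconstruction with probability at most*
$$\frac{nd}{\theta N}+2Ne^{-d/3}.$$

Appendix C contains the proof. A nonsingular tangent kernel requires $nd\ge N$. In this model, a logarithmic factor beyond that requirement already exposes every input.

## 6. Conclusion and Future Work

Under the width and kernel conditions above, aggregation does not remove the leak in NTK-FL. A curvature matrix of small constant relative error determines the inputs in polynomial time, and the reconstruction improves in proportion to its accuracy.

The constants and the running-time exponent in Theorem 1 are large, and we make no claim of practicality for the noisy attack. The results do not cover releases that violate (2), so they do not contradict differential privacy. It remains open to remove the logarithm in Theorem 3, to remove the factor $q$ for deep networks, and to treat convolutional first layers.

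## A. Proof of Theorem 1

We prove one lemma for each step of the attack. The definition of $\Phi$ shows that it is linear in its subscript and that
$$\|\Phi_{\mathbf F}(\mathbf B)\|\le\sqrt2\,\|\mathbf F^\top\mathbf B\|_{\rm F}\le\sqrt2\,\|\mathbf F\|\|\mathbf B\|_{\rm F},\qquad\Phi_{\mathbf S\mathbf F}(\mathbf B)=\Phi_{\mathbf F}(\mathbf S^\top\mathbf B). \tag{7}$$

We also use the Gaussian series inequality (Tropp, 2012). For symmetric $m\times m$ matrices $\mathbf E_k$ with $\sum_k\mathbf E_k^2\preceq v^2\mathbf I$ and independent standard Gaussians $g_k$,
$$\mathbb P\Big(\Big\|\sum_kg_k\mathbf E_k\Big\|>tv\Big)\le2me^{-t^2/2}. \tag{8}$$
Set $L=\sqrt{2\ln(8m)}$, so that the right side equals $1/4$ at $t=L$.

**Lemma 1.** *Let $\mathbf J\mathbf J^\top\succeq\nu\mathbf I$, and let (2) hold with $\theta\le1/100$. Then $\widehat{\mathbf J}=\mathbf S(\mathbf J+\mathbf F)$ for matrices satisfying $\|\mathbf S^\top\mathbf S-\mathbf I\|\le4\theta$ and $\|\mathbf F\|\le3\theta\sqrt\nu$.*

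*Proof.* By (2) and the min–max principle, the top $m$ eigenvalues of $\widehat{\mathbf G}$ are at least $(1-2\theta)\nu$. The others lie in $[-\theta\nu,\theta\nu]$. Thus $\widehat{\mathbf J}$ exists, and $\mathbf E=\widehat{\mathbf J}^\top\widehat{\mathbf J}-\mathbf G$ satisfies
$$\|\mathbf D^{-1}\mathbf E\mathbf D^{-1}\|\le2\theta,\qquad\text{where }\mathbf D=(\mathbf G+\nu\mathbf I)^{1/2}.$$

Let $\mathbf J^+$ be the pseudoinverse, and put $\mathbf Q=\mathbf I-\mathbf J^+\mathbf J$ and $\mathbf S=\widehat{\mathbf J}\mathbf J^+$. We have $\mathbf J\mathbf J^+=\mathbf I$, $\|\mathbf D\mathbf J^+\|\le\sqrt2$ and $\|\mathbf D\mathbf Q\|\le\sqrt\nu$. Therefore
$$\|\mathbf S^\top\mathbf S-\mathbf I\|=\|(\mathbf J^+)^\top\mathbf E\mathbf J^+\|\le4\theta,\qquad\|\mathbf S^\top\widehat{\mathbf J}\mathbf Q\|=\|(\mathbf J^+)^\top\mathbf E\mathbf Q\|\le2\sqrt2\,\theta\sqrt\nu .$$
Since $\widehat{\mathbf J}=\mathbf S\mathbf J+\widehat{\mathbf J}\mathbf Q$, we may take $\mathbf F=(\mathbf S^\top\mathbf S)^{-1}\mathbf S^\top\widehat{\mathbf J}\mathbf Q$. Its norm is at most $2\sqrt2\,\theta\sqrt\nu/(1-4\theta)\le3\theta\sqrt\nu$. ∎

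**Lemma 2.** *If in addition $\mathbf J$ is $\nu$-rigid, then $\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|\le14\theta$ after an orthogonal change of basis in $\mathbb R^m$.*

*Proof.* By (7), multiplying $\widehat{\mathbf J}$ on the left by an orthogonal matrix conjugates every block of $\widehat{\boldsymbol\Pi}$ by that matrix. Using the polar decomposition, we may assume that $\mathbf S$ is positive definite. Then $\|\mathbf S-\mathbf I\|\le4\theta$, and for $\|\mathbf B\|_{\rm F}=1$,
$$\|\Phi_{\widehat{\mathbf J}}(\mathbf B)-\Phi_{\mathbf J}(\mathbf S\mathbf B)\|=\|\Phi_{\mathbf F}(\mathbf S\mathbf B)\|\le5\theta\sqrt\nu. \tag{9}$$

Hence $\Phi_{\widehat{\mathbf J}}$ has norm at most $5\theta\sqrt\nu$ on the $m$-dimensional space $\mathbf S^{-1}\mathcal T$. By the min–max principle, the same bound holds on the range of $\widehat{\boldsymbol\Pi}$.

For a unit $\mathbf B$ in that range, (9) gives $\|\Phi_{\mathbf J}(\mathbf S\mathbf B)\|\le10\theta\sqrt\nu$. Rigidity gives $\operatorname{dist}(\mathbf S\mathbf B,\mathcal T)\le10\theta$, so $\operatorname{dist}(\mathbf B,\mathcal T)\le14\theta$. The projectors have equal rank, and therefore
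$$\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|=\|(\mathbf I-\boldsymbol\Pi)\widehat{\boldsymbol\Pi}\|\le14\theta. \qquad∎$$

The remaining steps do not depend on the basis of $\mathbb R^m$, so we analyze them in the basis of Lemma 2.

By (3), $\sum_{a,b}\boldsymbol\Pi_{ab}^2=\mathbf I$. The last constraint in (4) says that the vertical stack of all blocks has norm at most $2$. Within the linear space defined by the symmetry constraints, the feasible set therefore contains the Frobenius ball of radius $\theta$ around $\boldsymbol\Pi$. This set is also polynomially bounded, and singular vectors provide a separation oracle. The ellipsoid method finds a feasible $\mathbf Y$ in polynomial time. Any such $\mathbf Y$ satisfies
$$\|\mathbf Y-\boldsymbol\Pi\|\le\varepsilon:=30\theta. \tag{10}$$

**Lemma 3.** *Suppose that $\varepsilon\le1/20$. For each $j$, a single anchor satisfies $|\mathbf u^\top\mathbf z_j|\ge1/2$ with probability at least $(8m)^{-O(1)}$.*

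*Proof.* Write $\mathbf z=\mathbf z_j$ and $\boldsymbol\Gamma=t\,\mathbf z\mathbf z^\top+\boldsymbol\Gamma'$. Here $t$ is standard Gaussian, and $\boldsymbol\Gamma'$ is an independent standard Gaussian in the orthogonal complement of $\mathbf z\mathbf z^\top$.

For every orthonormal basis $(\mathbf E_k)$ of $\mathbb R^{d\times d}$, we have $\sum_k\mathbf Y(\mathbf E_k)^2=\sum_{a,b}\mathbf Y_{ab}^2\preceq4\mathbf I$. So (8) gives $\|\mathbf Y(\boldsymbol\Gamma')\|\le2L$ with probability at least $3/4$. Independently, $t\ge40L$ with probability $(8m)^{-O(1)}$. Assume that both events occur.

Let $\mathbf R=(\boldsymbol\psi^\top\mathbf Y_{ab}\boldsymbol\psi)_{a,b}$. Comparing $\boldsymbol\psi$ with the basis vector $\mathbf e_j$ and using (10),
$$t\,\mathbf z^\top\mathbf R\mathbf z+2L\ge\boldsymbol\psi^\top\mathbf Y(\boldsymbol\Gamma)\boldsymbol\psi\ge\mathbf e_j^\top\mathbf Y(\boldsymbol\Gamma)\mathbf e_j\ge t(1-\varepsilon)-2L .$$
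Thus $\mathbf u^\top\mathbf R\mathbf u\ge\mathbf z^\top\mathbf R\mathbf z\ge0.9-\varepsilon$.

By (10), $\mathbf R$ is within $\varepsilon$ in operator norm of $\mathbf R_0=\sum_l\psi_l^2\mathbf z_l\mathbf z_l^\top$. This matrix is positive semidefinite with trace one. Consequently
$$1+|\mathbf u^\top\mathbf z|=\|\mathbf u\mathbf u^\top+\mathbf z\mathbf z^\top\|\ge\mathbf u^\top\mathbf R_0\mathbf u+\mathbf z^\top\mathbf R_0\mathbf z\ge1.8-4\varepsilon\ge\tfrac32. \qquad∎$$

The next lemma finds joint eigenvalues without a spectral gap. Its test for proximity to the joint spectrum is the quadratic pseudospectrum (Cerjan et al., 2023).

**Lemma 4.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ lie in the unit ball of $\mathbb R^d$. Let $\mathbf M_a=\operatorname{diag}(\xi_{1a},\dots,\xi_{ma})$ in an unknown orthonormal basis. Suppose that we are given $\varepsilon\in(0,1)$ and symmetric matrices with*
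$$\sum_a(\widehat{\mathbf M}_a-\mathbf M_a)^2\preceq\varepsilon^2\mathbf I .$$
*In time polynomial in $m,d,\log(1/\varepsilon)$ and $\log(1/\delta)$, we can find, with probability at least $1-\delta$, a list of at most $m$ points within Hausdorff distance $44\varepsilon$ of $\Xi=\{\boldsymbol\xi_j\}$.*

*Proof.* For $\boldsymbol\zeta\in\mathbb R^d$, let $\mathbf W(\boldsymbol\zeta)$ be the vertical stack of the matrices $\mathbf M_a-\zeta_a\mathbf I$. Define $\widehat{\mathbf W}(\boldsymbol\zeta)$ likewise. The two stacks differ by at most $\varepsilon$ in norm, and
$$\|\mathbf W(\boldsymbol\zeta)\boldsymbol\phi\|^2=\sum_l\phi_l^2\|\boldsymbol\xi_l-\boldsymbol\zeta\|^2 .$$
Writing $s_{\min}$ for the least singular value, we obtain
$$\big|s_{\min}(\widehat{\mathbf W}(\boldsymbol\zeta))-\operatorname{dist}(\boldsymbol\zeta,\Xi)\big|\le\varepsilon. \tag{11}$$

We maintain a list of at most $m$ points within Hausdorff distance $\rho$ of $\Xi$. Initially the list is $\{\mathbf0\}$ and $\rho=1$. While $\tau:=\rho/44\ge\varepsilon$, we halve $\rho$ as follows.

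*Proposals.* For a listed point $\boldsymbol\zeta$, draw $\mathbf g\sim\mathcal N(\mathbf0,\mathbf I_d)$. Let $\boldsymbol\psi$ be a least right singular vector of $\widehat{\mathbf W}(\boldsymbol\zeta+\tau\mathbf g/L)$. Propose the point $\boldsymbol\zeta'=(\boldsymbol\psi^\top\widehat{\mathbf M}_a\boldsymbol\psi)_a$.

Fix $\boldsymbol\xi=\boldsymbol\xi_j$ with $\|\boldsymbol\xi-\boldsymbol\zeta\|\le\rho$. We claim that $\|\boldsymbol\zeta'-\boldsymbol\xi\|\le6\tau$ with probability at least $(8m)^{-O(1)}$.

Let $\mathcal E$ be the set of $\mathbf g'\in\mathbb R^d$ such that
$$\Big\|\sum_ag_a'(\widehat{\mathbf M}_a-\mathbf M_a)\Big\|\le L\varepsilon,\qquad|\langle\mathbf g',\boldsymbol\xi_l-\boldsymbol\xi\rangle|\le L\|\boldsymbol\xi_l-\boldsymbol\xi\|\quad\text{for all }l .$$
This set is symmetric about the origin. By (8) and a union bound, its standard Gaussian measure is at least $1/2$. Put $\mathbf k=L(\boldsymbol\xi-\boldsymbol\zeta)/\tau$, so that $\|\mathbf k\|\le44L$. Shifting the Gaussian density and using symmetry gives
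$$\mathbb P(\mathbf g-\mathbf k\in\mathcal E)=e^{-\|\mathbf k\|^2/2}\,\mathbb E\big[\cosh\langle\mathbf k,\mathbf g\rangle\,\mathbf 1_{\mathcal E}(\mathbf g)\big]\ge\tfrac12e^{-(44L)^2/2}=(8m)^{-O(1)} .$$

Suppose that $\mathbf g'=\mathbf g-\mathbf k\in\mathcal E$. Since $\boldsymbol\zeta+\tau\mathbf g/L=\boldsymbol\xi+\tau\mathbf g'/L$, expanding the square shows that $\boldsymbol\psi$ minimizes, over unit vectors $\boldsymbol\phi$,
$$V(\boldsymbol\phi)=\|\widehat{\mathbf W}(\boldsymbol\xi)\boldsymbol\phi\|^2-\frac{2\tau}L\sum_ag_a'\,\boldsymbol\phi^\top(\widehat{\mathbf M}_a-\xi_a\mathbf I)\boldsymbol\phi .$$
By the definition of $\mathcal E$ and Cauchy–Schwarz, the second term has magnitude at most $2\tau(\|\mathbf W(\boldsymbol\xi)\boldsymbol\phi\|+\varepsilon)$. Since $\mathbf W(\boldsymbol\xi)\mathbf e_j=\mathbf0$, this gives
$$V(\mathbf e_j)\le\varepsilon^2+2\tau\varepsilon\le3\tau^2 .$$
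If $\omega=\|\mathbf W(\boldsymbol\xi)\boldsymbol\psi\|$ exceeded $5\tau$, we would have
$$V(\boldsymbol\psi)\ge(\omega-\tau)^2-2\tau(\omega+\tau)>4\tau^2,$$
contradicting minimality. Hence $\|\boldsymbol\zeta'-\boldsymbol\xi\|\le\|\widehat{\mathbf W}(\boldsymbol\xi)\boldsymbol\psi\|\le6\tau$, which proves the claim.

*Pruning.* Make $(8m)^{O(1)}\ln(m/\delta')$ proposals from each listed point. With probability at least $1-\delta'$, every $\boldsymbol\xi_j$ has a proposal within $6\tau$.

Keep only the proposals with $s_{\min}(\widehat{\mathbf W}(\boldsymbol\zeta'))\le7\tau$. By (11), all proposals within $6\tau$ of $\Xi$ survive, and all survivors are within $8\tau$ of $\Xi$.

The new list is a maximal set of survivors with pairwise distances greater than $16\tau$. Its members have distinct nearest points in $\Xi$, so there are at most $m$ of them. Every $\boldsymbol\xi_j$ is within $22\tau=\rho/2$ of the new list.

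The procedure stops with $\rho<44\varepsilon$ after at most $1+\log_2(1/\varepsilon)$ stages. Choose $\delta'$ to be $\delta$ divided by this number. ∎

*Proof of Theorem 1.* Take $\theta_0=10^{-5}$, and put $\varepsilon'=44\varepsilon=1320\theta<1/4$. By Lemma 3, with probability at least $1-\delta/2$, polynomially many anchors include, for each $j$, one with $|\mathbf u^\top\mathbf z_j|\ge1/2$.

For any anchor $\mathbf u$, the matrices $\mathbf M_a=\sum_bu_b\boldsymbol\Pi_{ab}$ have joint eigenvalues $\boldsymbol\xi_j=(\mathbf u^\top\mathbf z_j)\mathbf z_j$. The matrices $\widehat{\mathbf M}_a$ are symmetric by (4). For unit $\boldsymbol\phi$, (10) gives
$$\sum_a\|(\widehat{\mathbf M}_a-\mathbf M_a)\boldsymbol\phi\|^2=\|(\mathbf Y-\boldsymbol\Pi)(\boldsymbol\phi\mathbf u^\top)\|_{\rm F}^2\le\varepsilon^2 .$$
Apply Lemma 4 to every anchor, with total failure probability $\delta/2$.

Each returned $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\ge1/4$ is within $\varepsilon'$ of some nonzero $\boldsymbol\xi_j$. Its normalization is then within $2\varepsilon'/\|\boldsymbol\zeta\|\le8\varepsilon'$ of $\mathbf z_j$, up to sign. Conversely, an anchor with $|\mathbf u^\top\mathbf z_j|\ge1/2$ produces such a point for $\mathbf z_j$.

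Finally, keep a maximal subset of the normalized points whose pairwise distances up to sign exceed $16\varepsilon'$. It has at most $N$ members and is a $24\varepsilon'$-reconstruction. ∎

## B. Proof of Theorem 2 and Its Corollaries

We use the following matrix Chernoff bound (Tropp, 2012). Let $\mathbf Q_r$ be independent $D\times D$ matrices with $0\preceq\mathbf Q_r\preceq R\mathbf I$ and $\mathbb E\sum_r\mathbf Q_r\succeq M\mathbf I$. Then $\sum_r\mathbf Q_r\succeq(M/2)\mathbf I$ except with probability at most $De^{-M/(8R)}$.

**Lemma 5.** *Let $\mathbf Z\in\mathbb R^{m\times d}$ have fixed unit rows $\mathbf z_j^\top$. Let $\mathbf s_1,\dots,\mathbf s_n\in[-1,1]^m$ be i.i.d. with $\boldsymbol\Sigma=\mathbb E\,\mathbf s_r\mathbf s_r^\top\succeq\lambda\mathbf I$. Define $\mathbf J$ by (1) with $\mathbf A=n^{-1/2}[\mathbf s_1,\dots,\mathbf s_n]$. If*
$$n\ge16\|\mathbf Z\|^2\lambda^{-1}\ln(md/\delta),$$
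*then $\mathbf J$ is $(\lambda/2)$-rigid with probability at least $1-\delta$.*

*Proof.* Write $\mathbf z\wedge\mathbf p=(z_ap_b-z_bp_a)_{a<b}$. Let $\mathbf B\in\mathcal T^\perp$ have rows $\mathbf p_j^\top$, and put $\boldsymbol\omega_j=\mathbf z_j\wedge\mathbf p_j$. Since $\mathbf p_j\perp\mathbf z_j$, Lagrange's identity gives $\|\boldsymbol\omega_j\|=\|\mathbf p_j\|$.

Grouping the coordinates of $\Phi_{\mathbf J}$ by neuron,
$$\|\Phi_{\mathbf J}(\mathbf B)\|^2=\frac1n\sum_{r=1}^nQ_r(\mathbf B),\qquad Q_r(\mathbf B)=\Big\|\sum_js_{rj}\boldsymbol\omega_j\Big\|^2 .$$
The $Q_r$ are independent nonnegative quadratic forms on $\mathcal T^\perp$. They satisfy
$$\mathbb E\,Q_r(\mathbf B)=\sum_{j,l}\Sigma_{jl}\langle\boldsymbol\omega_j,\boldsymbol\omega_l\rangle\ge\lambda\|\mathbf B\|_{\rm F}^2$$
and
$$Q_r(\mathbf B)\le2\|\mathbf Z^\top\operatorname{diag}(\mathbf s_r)\mathbf B\|_{\rm F}^2\le2\|\mathbf Z\|^2\|\mathbf B\|_{\rm F}^2 .$$
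By the Chernoff bound, $\|\Phi_{\mathbf J}(\mathbf B)\|^2\ge\frac\lambda2\|\mathbf B\|_{\rm F}^2$ on all of $\mathcal T^\perp$, except with probability at most $m(d-1)e^{-n\lambda/(16\|\mathbf Z\|^2)}$. Since $\Phi_{\mathbf J}$ vanishes on $\mathcal T$, this is the second condition of Definition 2.

For the first condition, write
$$\|\mathbf J^\top\boldsymbol\alpha\|^2=\frac1n\sum_r\Big\|\sum_js_{rj}\alpha_j\mathbf z_j\Big\|^2 .$$
Each summand has mean at least $\lambda\|\boldsymbol\alpha\|^2$ and is at most $\|\mathbf Z\|^2\|\boldsymbol\alpha\|^2$. Thus $\mathbf J\mathbf J^\top\succeq\frac\lambda2\mathbf I$, except with probability at most $me^{-n\lambda/(8\|\mathbf Z\|^2)}$. The two failure probabilities sum to at most $\delta$. ∎

*Proof of Theorem 2.* Let $\mathbf J^h$ be the Jacobian of $\mathbf h$. Its $Nq$ rows are indexed by pairs $(i,k)$, and it has the form in Lemma 5 with
$$s_{r,(i,k)}=c_{rk}\,\sigma'(\mathbf v_r^\top\mathbf x_i+\beta_r),\qquad\boldsymbol\Sigma=\mathbf K\otimes\mathbf I_q,\qquad\|\mathbf Z\|^2=q\|\mathbf X\|^2 .$$
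By (6), $\mathbf J^h$ is $(\lambda/2)$-rigid with probability at least $1-\delta$. This event does not involve $F$.

The chain rule gives $\mathbf J=\boldsymbol\Delta\mathbf J^h$, where $\boldsymbol\Delta$ is block diagonal with blocks $\boldsymbol\Delta_i$. Hence $\mathbf J\mathbf J^\top\succeq(\gamma\lambda/2)\mathbf I$. Split $\mathbf B$ into blocks $\mathbf B_i\in\mathbb R^{d_2\times d}$, one for each input. By (7),
$$\|\Phi_{\mathbf J}(\mathbf B)\|^2=\|\Phi_{\mathbf J^h}(\boldsymbol\Delta^\top\mathbf B)\|^2\ge\frac\lambda2\sum_i\|\boldsymbol\Delta_i^\top\mathbf B_i(\mathbf I-\mathbf x_i\mathbf x_i^\top)\|_{\rm F}^2\ge\frac{\gamma\lambda}2\operatorname{dist}(\mathbf B,\mathcal T)^2. \qquad∎$$

*Proof of Corollary 1.* The error map $\mathbf I-\mathbf P^{-1}(\mathbf G+\mu\mathbf I)$ is self-adjoint for the stated norm, so its eigenvalues lie in $[-\theta,\theta]$. Therefore
$$\frac{\mathbf G+\mu\mathbf I}{1+\theta}\preceq\mathbf P\preceq\frac{\mathbf G+\mu\mathbf I}{1-\theta}.$$
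Since $\mu\le\nu$, the matrix $\mathbf P-\mu\mathbf I$ is $(2\theta,\nu)$-accurate. Apply Theorem 1. ∎

*Proof of Corollary 2.* Forster (2002) shows that, if every $d$ inputs are linearly independent, there is an invertible $\mathbf T$ such that the vectors $\tilde{\mathbf x}_i=\mathbf T\mathbf x_i/\|\mathbf T\mathbf x_i\|$ satisfy $\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top=(N/d)\mathbf I$. Apply Lemma 5 with the original vectors $\mathbf s_r$ and the input factors $\tilde{\mathbf x}_i$.

Two properties are unchanged by an invertible linear map of the input factors and by their individual rescaling: independence of the Jacobian's rows, and the equality $\ker\Phi=\mathcal T$. Both therefore hold for $\mathbf J^h$ with probability at least $1-\delta$. In finite dimension they imply $\nu$-rigidity for some $\nu>0$. Rigidity passes to $\mathbf J$ as in the proof of Theorem 2.

With an exact release, Lemma 2 gives $\widehat{\boldsymbol\Pi}=\boldsymbol\Pi$ up to a change of basis. For Gaussian $\boldsymbol\Gamma$, the eigenvalues $\mathbf z_j^\top\boldsymbol\Gamma\mathbf z_j$ of $\boldsymbol\Pi(\boldsymbol\Gamma)$ almost surely coincide only for parallel inputs. Each vector $\boldsymbol\psi$ of an orthonormal eigenbasis thus gives $(\boldsymbol\psi^\top\boldsymbol\Pi_{ab}\boldsymbol\psi)_{a,b}=\mathbf x_i\mathbf x_i^\top$ for some $i$. Every input occurs. ∎

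## C. Proof of Theorem 3

*Part 1.* Standard concentration bounds show that, with probability $1-o(1)$,
$$\|\mathbf X\|^2=O(N/d)\qquad\text{and}\qquad|\mathbf x_i^\top\mathbf x_l|\le d^{-1/3}\ \text{ for all }i\ne l .$$
For ReLU and standard Gaussian weights,
$$K_{il}=\frac14+\frac{\arcsin(\mathbf x_i^\top\mathbf x_l)}{2\pi}=\frac14+\sum_{k\text{ odd}}\alpha_k(\mathbf x_i^\top\mathbf x_l)^k,\qquad\alpha_k>0 .$$
Each term defines a positive semidefinite matrix.

Fix an odd $k\ge3\kappa+3$. The matrix with entries $(\mathbf x_i^\top\mathbf x_l)^k$ has unit diagonal, and its absolute off-diagonal row sums are at most $Nd^{-k/3}\le1/2$. Hence $\mathbf K\succeq(\alpha_k/2)\mathbf I$. Apply Theorem 2 conditionally on the inputs, with $q=\gamma=1$, $\lambda=\alpha_k/2$ and $\delta=1/d$. This gives the claim with $\nu_\kappa=\alpha_k/4$.

*Part 2.* Let $\mathbf j_i^\top$ be row $i$ of $\mathbf J$, and put $\ell_i=\mathbf j_i^\top(\mathbf G+\nu_\kappa\mathbf I)^{-1}\mathbf j_i$. Then
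$$\sum_i\ell_i=\operatorname{tr}\big(\mathbf G(\mathbf G+\nu_\kappa\mathbf I)^{-1}\big)\le nd .$$
Exchangeability and Markov's inequality give $\mathbb P(\ell_N>\theta)\le nd/(\theta N)$.

By Cauchy–Schwarz, $\mathbf j_N\mathbf j_N^\top\preceq\ell_N(\mathbf G+\nu_\kappa\mathbf I)$. Release $\mathbf G'=\sum_{i<N}\mathbf j_i\mathbf j_i^\top$ if $\ell_N\le\theta$, and release $\mathbf G$ otherwise. This release is always $(\theta,\nu_\kappa)$-accurate.

Any list computed from $\mathbf G'$ and the weights is independent of $\mathbf x_N$. A fixed unit vector is within $1/2$ of $\mathbf x_N$ up to sign only if their inner product has magnitude at least $7/8$. By the spherical cap bound, this has probability at most $2e^{-49d/128}\le2e^{-d/3}$. A union bound over the at most $N$ listed vectors and the event $\ell_N>\theta$ gives the stated probability. ∎
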